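# The Query Complexity of Deterministic Discounted MDPs with Linear Optimal Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning in deterministic Markov decision processes (MDPs) whose optimal action-value function is linear in $d$ known features. With a finite horizon, $O(d)$ episodes suffice for any number of actions, so exponential lower bounds in that setting must use noise. We show that discounting removes the need for noise. Let $A$ be the number of actions and $H=1/(1-\gamma)$ the effective horizon. For every fixed $A$, the optimal number of queries is $d^{A+o(1)}$ when $\log d\ll H\le d^{o(1)}$. In general, its logarithm is
$$\min\{A\log(1+d/A),\ H\log A\}$$
up to constant factors and an additive $O(\log H)$. The one exception is when $A$ and $d$ are both slightly larger than $H$, where our exponents differ by a factor of at most $O(\log H)$. The lower bounds hold for fully adaptive learners with a generative model and exact feedback. The upper bounds use only episodes from the initial state.

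## 1 Introduction

Simulators for games, routing and control are often deterministic: a state and an action fix the reward and the next state. Their state spaces are too large to enumerate, so a planner needs a compact description of the values. The most basic assumption of this kind is that the optimal action-value function $Q^*$ is linear in $d$ known features.

When the horizon is finite, determinism makes this assumption sufficient. The algorithm of Wen and Van Roy (2013) acts suboptimally in at most $d$ episodes, however many actions there are. Linear $Q^*$ is known to be insufficient in general (Weisz et al., 2021a; Wang et al., 2021; Weisz et al., 2022). However, those hard instances use random rewards or random transitions.

With discounting, the role of noise is less clear. Zanette (2021) gives the learner exact feedback and observes that the instances of Weisz et al. (2021a) then cease to be hard. He proves an exponential lower bound for non-adaptive learners, on instances that an adaptive learner solves with $d+1$ queries. Johnson et al. (2024) show that $d$ adaptive exact queries suffice to evaluate a policy. For finding a good policy with full adaptivity, their lower bound is only linear in $d$. To our knowledge, it has remained open whether polynomially many adaptive queries suffice, even in deterministic MDPs.

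In this paper, we show that they do not, and we determine how the cost grows with the number of actions. We contribute the following.

- We reduce lower bounds for deterministic MDPs to a problem about maxima of linear functions, and solve that problem with error-correcting codes on graphs (Sections 4.1 and 4.2).
- We prove that $d^{A-o(1)}$ queries are necessary for every fixed $A$, and that $2^{\Omega(d)}$ are necessary when $A=H=d$ (Section 4.3).
- We show that the exponent $A$ is optimal. Our general lower bound also has the right order in the exponent, outside one narrow range of parameters (Section 5).

## 2 Related Works

Weisz et al. (2021a) proved the first exponential lower bound under linear $Q^*$, using exponentially many actions and random rewards. Wang et al. (2021) obtained one with a constant action gap. For few actions, TensorPlan (Weisz et al., 2021b) uses $\mathrm{poly}((dH/\epsilon)^A)$ queries when $V^*$ is linear. Weisz et al. (2022) extended it to linear $Q^*$ with deterministic transitions. They also proved a finite-horizon lower bound of $2^{\Omega(A)}$ for $A$ of order $\min\{d^{1/4},H^{1/2}\}$, again with random rewards.

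For deterministic systems, Du et al. (2020) extend the finite-horizon guarantee to approximate realizability, and Kane et al. (2022) study computational hardness. Discounted planning without linear realizability is studied by Hren and Munos (2008), Bartlett et al. (2019) and the preprint arXiv:2612.24076.

We borrow several ideas. Ending the process with a compensating reward on rare transitions, and using nearly orthogonal vectors in Proposition 3, follow Weisz et al. (2021a). Letting the agent spell out guesses in repeated phases follows Weisz et al. (2022). The product argument in Theorem 3(b) is that of TensorPlan. Our codes are the symmetric-matrix construction of Blom (1984) and the graph codes of Tanner (1981) and Sipser and Spielman (1996). The way we move weight along edges resembles the dual witnesses of linear programming decoding (Feldman et al., 2007).

## 3 Problem Setting

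### 3.1 Deterministic Discounted MDP

An MDP has a finite state space, an initial state $s_0$, actions $\{1,\dots,A\}$ with $A\ge2$, and a discount factor $\gamma\in[1/2,1)$. Taking action $a$ in state $s$ yields the reward $r(s,a)$ and the next state $\tau(s,a)$. Both maps are deterministic and unknown. As in Zanette (2021), the discounted return of every action sequence from every state lies in $[-1,1]$. The function $Q^*$ is the unique solution of
$$Q^*(s,a)=r(s,a)+\gamma\max_{a'}Q^*(\tau(s,a),a'),\tag{1}$$
and $V^*(s)=\max_aQ^*(s,a)$. We write $H=1/(1-\gamma)$. Logarithms are natural unless a base is shown.

#### 3.1.1 Performance Measure

A *query* at $(s,a)$ reveals $r(s,a)$ and $\tau(s,a)$ exactly. With *generative access*, the learner may query any pair. With *online access*, it may only act in its current state or restart from $s_0$. Queries may be adaptive and randomized.

The learner outputs a *plan*, which is a nonempty finite sequence of actions. A plan is $\epsilon$-optimal if every continuation of it has return at least $V^*(s_0)-\epsilon$ from $s_0$. We count queries and place no limit on computation.

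### 3.2 Linear Realizability

**Definition 1 (Linear $Q^*$).** An MDP is realized by a known feature map $\phi$, with values in the unit ball of $\mathbb R^d$, if $Q^*(s,a)=\langle\phi(s,a),\theta^*\rangle$ for all $(s,a)$ and some $\theta^*$ with $\|\theta^*\|_2\le B$.

Let $N=N(d,A,\gamma)$ be the least number of queries with which some learner returns a $10^{-3}$-optimal plan with probability at least $2/3$, for every feature map and every MDP it realizes with $B=d$. We prove lower bounds for generative access and upper bounds for online access, so all statements about $N$ hold in both models.

For comparison, we recall the finite-horizon guarantee.

**Proposition 1 (Wen and Van Roy, 2013).** *Suppose that the optimal action-value function of a finite-horizon deterministic MDP, as a function of state, action and stage, lies in a known linear space of dimension $d$. Then there is an online algorithm that acts suboptimally in at most $d$ episodes.*

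One cannot apply this result by truncating a discounted MDP, because the truncated optimal values need not be linear.

## 4 Lower Bounds

In this section, we construct hard instances. The proofs are collected in the Supplementary Material. Throughout, $L=\lfloor H/2\rfloor$. Since $H/4\le L\le H/2$,
$$1/2\le\gamma^L\le4/5.\tag{2}$$

### 4.1 Renewal Schemes

We look for a low-dimensional family of candidate value functions such that each Bellman equation is satisfied by almost every candidate. A single query then rules out almost none of them.

The candidates are indexed by a finite set $\Omega$ with the uniform distribution. Let $\mathcal L$ be a linear space of real functions on $\Omega$ that contains the constants.

**Definition 2 (Renewal Scheme).** A renewal scheme with dimension $\dim\mathcal L$ and error $\eta$ is a finite set $\mathcal F\subset\mathcal L$ containing $0$, together with a rooted tree for each $F\in\mathcal F$. Each tree has depth at most $L$ and at most $A$ children per node. Its nodes carry labels in $\mathcal L$, subject to four conditions.

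- **(R1)** The root has label $F$. Each leaf has a label $\alpha+\gamma^LF'$ with $\alpha\in\mathbb R$ and $F'\in\mathcal F$.
- **(R2)** The label of each internal node is everywhere at least the maximum of its children's labels. Equality holds on all but an $\eta$ fraction of $\Omega$.
- **(R3)** All labels and all constants $\alpha$ are bounded by $4$ in absolute value.
- **(R4)** In the tree of $0$, equality in (R2) holds everywhere at the root, and each leaf label is at most $-1/4$ at some point of $\Omega$.

The factor $\gamma^L$ lets us join the trees into a finite MDP that has no last stage.

**Proposition 2.** *If there is a renewal scheme with dimension less than $d$ and error $\eta$, then $N\ge1/(3\eta)$.*

When actions are plentiful, trees of depth one are enough.

**Proposition 3.** *For $d\ge3$ and every $\gamma\ge1/2$, we have $N\ge\frac13\min\{A,\lfloor e^{(d-2)/256}\rfloor\}$.*

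This bound never exceeds $A$, so it leaves room for an algorithm that is polynomial in $d$, $A$ and $H$. We next rule out such an algorithm.

### 4.2 Schemes from Graph Codes

Let $\Omega$ be a set of labelings $x=(x_e)$ of the edges of a graph with $p$ vertices and adjacency matrix $G$. The *view* of a vertex $v$ is $X_v=(x_e)_{e\ni v}$.

**Definition 3 (Graph Code).** The set $\Omega$ is a $(p,k,t)$-graph code if the following hold for some $w>0$.

- **(C1)** Each view takes at most $k$ values, none with probability above $1/2$.
- **(C2)** Two different values of the same view differ on at least $w$ edges.
- **(C3)** $\|Gh\|_2\le\frac w4\|h\|_2$ for every nonnegative $h$ with at most $t$ nonzero entries.

We denote by $\rho(i)$ an upper bound on the probability that any $i$ distinct views take any prescribed values.

Our root labels are weighted sums of guesses, $\sum_vh_v\mathbf 1\{X_v=g_v\}$. Each tree has three stages.

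1. **Pruning.** The agent deletes guesses until fewer than $t$ remain. Deleting a wrong guess costs nothing, and with high probability some available deletion removes only wrong guesses.
2. **Spreading.** The weight of each remaining guess is dropped or moved to the neighboring vertices. By (C3), this shrinks the weight vector.
3. **Guessing.** The agent makes a new guess at every vertex, which restores the original form.

Only pruning introduces error. The shrinkage in the second stage supplies the factor $\gamma^L$.

**Proposition 4.** *Let $j\ge2$ and $b\ge1$ be integers with $j2^{b-1}\le A$. Suppose that a $(p,k,jb)$-graph code exists and that*
$$H\ge2+\frac{4p}{b}+\frac{12p\log k}{\log A}.\tag{3}$$
*Then there is a renewal scheme with dimension at most $pk$ and error $\eta=2^{(b-1)j}\rho\big(j(\lfloor b/2\rfloor+1)\big)$.*

### 4.3 Main Bounds

A code on the complete graph gives the sharp exponent for a fixed number of actions.

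**Theorem 1.** *For every $A\ge2$ and $\delta\in(0,1)$ there is a constant $C=C(A,\delta)$ such that, whenever $d\ge C$ and $H\ge C\log d$,*
$$N\ge d^{A-\delta}.$$

A code on a bounded-degree expander lets $A$ grow with $d$. Define $\bar A=H\log(1+A/H)$ and
$$E=\min\{A\log(1+d/A),\,H\log A\},\qquad \underline E=\min\{\bar A\log(1+d/\bar A),\,H\log A\}.$$

**Theorem 2.** *There is an absolute constant $c>0$ such that $N\ge c\exp(c\underline E)$ for all $d\ge1$, $A\ge2$ and $\gamma\in[1/2,1)$.*

**Remark 1.** Theorem 2 gives $N\ge c\exp(\Omega(\min\{d,A,H\}))$. Hence no learner uses $\mathrm{poly}(d,A,H)$ queries, and Proposition 1 has no discounted analogue. By Theorem 1, two actions already force almost $d^2$ queries.

**Remark 2.** In a deterministic MDP, a query reveals the entire reward and transition law. The theorems therefore apply to fully adaptive learners in the exact-feedback model of Zanette (2021). That model normalizes $B=1$, which we obtain by dividing the rewards and the accuracy by $d$.

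**Remark 3.** Both theorems also hold when $V^*$, instead of $Q^*$, is assumed linear (Section A). Thus a factor $d^{\Omega(A)}$, as in TensorPlan, cannot be avoided under discounting, even without noise.

## 5 Planning Algorithms

For an observed transition $(s,a,r,s')$ and each action $a'$, define the affine *gap*
$$\ell_{a'}(\theta)=\langle\phi(s,a)-\gamma\phi(s',a'),\theta\rangle-r.$$
Let $\Theta$ be the set of $\theta$ with $\|\theta\|_2\le B$ such that $\min_{a'}\ell_{a'}(\theta)=0$ for every transition observed so far. This set is compact and contains $\theta^*$. The *$\theta$-greedy* policy maximizes $\langle\phi(s,\cdot),\theta\rangle$ in each state. Fix $B\ge1$ and $\epsilon\in(0,1)$, and set
$$T=\lceil H\log(128HB/\epsilon)\rceil,\qquad\omega_0=\frac{\epsilon}{4H},\qquad\sigma=\frac{\omega_0}{16H}.$$

### 5.1 Search and Elimination Algorithms

*Exhaustive search* tries every action sequence of length $T_0=\lceil H\log(2/\epsilon)\rceil$ and returns the one with the largest discounted reward.

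*Optimistic elimination* chooses $\theta\in\Theta$ to maximize $\max_a\langle\phi(s_0,a),\theta\rangle$ and runs the $\theta$-greedy policy for $T$ steps. If every transition of this episode has $\min_{a'}\ell_{a'}(\theta)\le0$, it returns the actions taken. Otherwise it updates $\Theta$ and repeats.

### 5.2 Probing Algorithm

When $A>d$, we want a bound that does not depend on $A$. We obtain one by acting greedily with respect to differences of parameters. The *width* of a set $K$ at $z=(s,a)$ is $\max_{y,y'\in K}\langle\phi(z),y-y'\rangle$.

**Algorithm 1 (Probing).** Repeat the following steps.

1. Let $K$ be the closed $\sigma$-neighborhood of $\mathrm{conv}(\Theta)$. Run the $\theta$-greedy policy for $T$ steps, for any $\theta\in\Theta$.
2. If $K$ has width at most $\omega_0$ at every action of each of the $T$ states where the policy acted, return the actions taken. Otherwise pick such a pair $z$ with width $\omega>\omega_0$.
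3. Form the set $\mathcal V\subset K-K$ of at most $34^d$ directions defined in Section F.
4. For each $v\in\mathcal V$, replay the path to $z$. Observe $T$ transitions by playing $z$ and then following the $v$-greedy policy.
5. Update $\Theta$.

**Theorem 3.** *Each algorithm returns an $\epsilon$-optimal plan with online access.*

- *(a) Exhaustive search uses $A^{T_0}$ episodes of length $T_0$.*
- *(b) Optimistic elimination uses at most $\binom{d+A}{A}$ episodes of length $T$.*
- *(c) Probing uses at most $e^{O(d)}\log(2HB/\epsilon)$ episodes of length at most $2T$.*

Combining the three theorems gives our characterization.

**Corollary 1.**

- *(a) If $A$ is fixed, $d\to\infty$, $H/\log d\to\infty$ and $H\le d^{o(1)}$, then $N=d^{A+o(1)}$.*
- *(b) There are absolute constants $c,C>0$ with the following property. Let $\xi\in(0,1]$, and suppose that $A$ and $d$ do not both lie in $(H,H^{1+\xi})$. Then*
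$$c\,\xi E-C\le\log N\le C(E+\log H).$$
*Without this condition, the same bounds hold with $1/\log H$ in place of $\xi$.*

**Remark 4.** For $A=H=d$, we get $N=2^{\Theta(d)}$. We do not determine the order of $\log N$ throughout the range $H<A,d\le H^{1+o(1)}$.

## 6 Conclusion

Determinism makes linear $Q^*$ sufficient for query-efficient planning with a finite horizon. We have shown that it does not do so with discounting. Once the effective horizon is large compared with $\log d$, each additional action costs a further factor of about $d$, and the cost becomes exponential when the number of actions and the horizon are proportional to $d$. The hard instances come from graph codes, and online algorithms match their exponents outside the range noted in Remark 4.

---

# Supplementary Material

## A Proof of Proposition 2

Extend each leaf by a chain of nodes with the same label, so that all leaves have depth exactly $L$. Assign the $A$ actions onto the children of each internal node, with repetitions if needed. Write $U_s$ for the label of node $s$, and $s_a$ for the child assigned to action $a$.

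**The base MDP $M_\varnothing$.** Its states are the internal nodes of all the trees, the initial state $s_0$, and an absorbing state $\bot$ with reward zero. Let $s$ be a node at depth $i$.

- If $s_a$ is internal, action $a$ moves to $s_a$ with reward $0$.
- If $s_a$ is a leaf with label $\alpha+\gamma^LF'$, so that $i=L-1$, action $a$ moves to the root of the tree of $F'$ with reward $\gamma^{-i}\alpha$.

Let $s_1$ be the root of the tree of $0$. At $s_0$, action $1$ moves to $s_1$ with reward $0$. Every other action moves to $\bot$ with reward $-\gamma/8$.

For $x\in\Omega$ and a node $s$ at depth $i$, define
$$V_x(s)=\gamma^{-i}U_s(x),\qquad Q_x(s,a)=\gamma^{-i}U_{s_a}(x).$$
Also set $V_x(\bot)=Q_x(\bot,a)=Q_x(s_0,1)=0$, and $Q_x(s_0,a)=-\gamma/8$ for $a\ne1$. By (R1), every pair of $M_\varnothing$ satisfies
$$Q_x(s,a)=r(s,a)+\gamma V_x(\tau(s,a)).\tag{4}$$
By (R2), $V_x(s)\ge\max_aQ_x(s,a)$ at every internal node. Call the node *bad for $x$* if this inequality is strict. Each node is bad for at most an $\eta$ fraction of $\Omega$, and $s_1$ is never bad.

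**The MDP $M_x$.** It agrees with $M_\varnothing$, except that a pair $(s,a)$ whose next state is bad for $x$ now moves to $\bot$ with reward $Q_x(s,a)$. The function $Q_x$ satisfies (1) at the changed pairs by construction, and at the other pairs by (4). Hence $Q_x$ is the optimal action-value function of $M_x$.

**The optimal first action.** In $M_x$, action $1$ is better than every other action at $s_0$ by $\gamma/8$.

In $M_\varnothing$, (4) and (R2) give $V_x(s)\ge\max_a[r(s,a)+\gamma V_x(\tau(s,a))]$ on the internal nodes. Iterating this inequality shows that $V^*_\varnothing\le V_x$ on these nodes, for every $x$. Therefore, by (R4),
$$V^*_\varnothing(s_1)\le\max_{\text{leaves of the tree of }0}\ \min_{x\in\Omega}\,[\alpha+\gamma^LF'(x)]\le-\tfrac14.$$
So in $M_\varnothing$, action $1$ is worse than every other action at $s_0$ by at least $\gamma/8$.

**Normalization.** By (2) and (R3), all rewards are bounded by $8$ in absolute value. Along any trajectory, apart from one transition into $\bot$, nonzero rewards are at least $L$ steps apart. Thus every return is bounded by $8+8/(1-\gamma^L)\le48$. Divide all rewards by $48$. The differences at $s_0$ are now at least $1/768>10^{-3}$.

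**Features.** For each pair $z$, the map $x\mapsto Q_x(z)$ belongs to $\mathcal L$. Hence the functions $Q_x$ and $Q_\varnothing^*$ span a space of dimension $d'\le\dim\mathcal L+1\le d$.

Among the evaluation functionals on this space, choose a basis $z_1,\dots,z_{d'}$ of largest absolute determinant. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, there are coefficients $|\lambda_i(z)|\le1$ such that $Q(z)=\sum_i\lambda_i(z)Q(z_i)$ for every $Q$ in the space.

Put $\phi(z)=\lambda(z)/\sqrt d$, padded with zeros. This one feature map realizes all our MDPs, with $\theta^*_i=\sqrt d\,Q^*(z_i)$ and $\|\theta^*\|_2\le d$.

**Counting queries.** Consider a successful learner with $n$ queries. Draw $x$ uniformly, and run the learner on $M_\varnothing$ and $M_x$ with the same random seed. Its queries in $M_\varnothing$ do not depend on $x$. The two runs coincide unless one of these queries leads to a node that is bad for $x$, which has probability at most $n\eta$.

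The plan must start with action $1$ with probability at least $2/3$ in $M_x$, and at most $1/3$ in $M_\varnothing$. Hence $n\eta\ge1/3$. ∎

For Remark 3, define $M_x$ differently. Keep all transitions into bad nodes, and let every action at a bad node $s$ move to $\bot$ with reward $V_x(s)$. Then $V^*=V_x$, with $V_x(s_0)=0$. A query distinguishes $M_x$ from $M_\varnothing$ only if its state is bad, and the rest of the proof applies to state values without change.

## B Proof of Proposition 3

Let $n=\min\{A,\lfloor e^{(d-2)/256}\rfloor\}$. A one-step problem with rewards $\theta^*$ and $-\theta^*$, where $\theta^*=\pm1$, shows that $N\ge1$ always. We may therefore assume $n\ge2$.

By Hoeffding's inequality, two independent normalized sign vectors in $\mathbb R^{d-2}$ have inner product above $1/8$ in absolute value with probability at most $2e^{-(d-2)/128}$. A union bound gives a set $\Omega$ of $n$ unit vectors with pairwise inner products in $[-1/8,1/8]$.

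Let $\mathcal L$ be the affine functions on $\Omega$, so that $\dim\mathcal L<d$. Let $\mathcal F$ consist of $0$ and the functions $F_g(x)=\langle g,x\rangle$ for $g\in\Omega$. The root $F_g$ has one leaf for each $g'\ne g$, with label
$$\langle g,g'\rangle-\gamma^L+\gamma^LF_{g'}.$$
This label equals $F_g$ at $x=g'$. Elsewhere it is at most $\frac18-\frac7{16}<-\frac18\le F_g(x)$. Thus equality in (R2) fails only at $x=g$.

The root $0$ has the leaves $\gamma^L(F_g-1)$ for $g\in\Omega$. Their maximum is $0$, and each is at most $-7/16$ away from $g$. This is a renewal scheme with error $1/n$, and Proposition 2 applies. ∎

## C Proof of Proposition 4

Let $\Sigma_v$ be the set of values of $X_v$. Let $\mathcal L$ be spanned by the indicators $\mathbf 1\{X_v=y\}$, $y\in\Sigma_v$. It has dimension at most $pk$ and contains every sum of functions of single views. Let $\mathcal F$ be the finite set of functions
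$$F_{h,g}=\sum_vh_v\mathbf 1\{X_v=g_v\},\qquad g_v\in\Sigma_v,\quad h_v\in\{0,\tfrac1p,\tfrac2p,\dots\},\quad\|h\|_2\le\frac2{\sqrt p}.$$
Note that $0\le F_{h,g}\le\|h\|_1\le2$. We build the tree of $F_{h,g}$ in three stages.

**Pruning.** Let $R$ be the set of vertices whose term is still present, initially the support of $h$. While $|R|\ge jb$, choose $j$ disjoint groups of $b$ vertices in $R$. For each group and each of its subsets $J$ of size $\lceil b/2\rceil$, create a child by deleting the terms in $J$. There are at most $j2^{b-1}\le A$ children.

A child is at most its parent, with equality at $x$ when all guesses in $J$ are wrong. If no child attains equality, every group contains at least $\lfloor b/2\rfloor+1$ correct guesses. There are at most $2^{(b-1)j}$ ways to choose their positions, so this event has probability at most $\eta$. The stage takes at most $2p/b$ levels.

**Spreading.** Process the remaining vertices $v\in R$ one at a time. Write $g_{v,e}$ for the symbol of $g_v$ on edge $e$. By (C2), everywhere on $\Omega$,
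$$h_v\mathbf 1\{X_v=g_v\}=\max\Big\{0,\ h_v\Big(1-\frac{\deg v}{w}\Big)+\frac{h_v}{w}\sum_{u\sim v}\mathbf 1\{x_{uv}=g_{v,uv}\}\Big\}.\tag{5}$$
Indeed, the second expression equals $h_v$ if $X_v=g_v$. Otherwise at least $w$ edges disagree, and it is at most $0$. Create two children by replacing the term of $v$ with either expression.

At the end of this stage, let $\tilde h$ be the restriction of $h$ to the vertices where the second expression was chosen. Put $h'=G\tilde h/w$. Regard each indicator $\mathbf 1\{x_{uv}=g_{v,uv}\}$ as a function of the other endpoint's view, $X_u$. The label then has the form
$$\alpha_0+\sum_uf_u(X_u),\qquad0\le f_u\le h'_u,\qquad\alpha_0=\|\tilde h\|_1-\|h'\|_1.$$
Since $\tilde h$ has fewer than $jb$ nonzero entries, (C3) gives $\|h'\|_2\le1/(2\sqrt p)$.

**Guessing.** Let $h_v^+$ be the least positive multiple of $1/p$ that is at least $\gamma^{-L}h_v'$. By (2),
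$$\|h^+\|_2\le2\|h'\|_2+1/\sqrt p\le2/\sqrt p.$$
For a nonempty set $I\subseteq\Sigma_v$, define
$$f_{v,I}=\max_{y\in I}\big[f_v(y)-\gamma^Lh_v^+\mathbf 1\{X_v\ne y\}\big].$$
This is a function of $X_v$ alone, so it belongs to $\mathcal L$. Since $0\le f_v\le\gamma^Lh_v^+$, we have $f_{v,\Sigma_v}=f_v(X_v)$. Also $f_{v,I\cup I'}=\max\{f_{v,I},f_{v,I'}\}$.

For each $v$ in turn, start from $I=\Sigma_v$ and repeatedly split $I$ in half, creating two children each time, until $I=\{g_v^+\}$. Every resulting leaf has the label
$$\alpha+\gamma^LF_{h^+,g^+},\qquad\alpha=\alpha_0+\sum_v\big(f_v(g_v^+)-\gamma^Lh_v^+\big).$$
This proves (R1).

**Bounding the depth.** In the last two stages, each parent equals the maximum of its two children everywhere. We may therefore merge $\lfloor\log_2A\rfloor$ consecutive levels into one without introducing error. So (R2) holds. By (3), the depth is at most
$$\frac{2p}b+1+\frac{p(1+\lceil\log_2k\rceil)}{\lfloor\log_2A\rfloor}\le\frac{2p}b+1+\frac{6p\log k}{\log A}\le\frac H2.$$
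Being an integer, it is at most $L$.

**Bounding the labels.** Every leaf has $\alpha\ge-\|h'\|_1-\|h^+\|_1\ge-5/2$, and its label is at least $\alpha$. Every label lies between the label of a descendant leaf and the root label, which is at most $2$. This proves (R3).

Finally, for $h=0$ only the guessing stage occurs, with $f_v=0$ and $h_v^+=1/p$. Each leaf label is then $\gamma^L(F_{h^+,g^+}-1)$. By (C1), its mean is at most $-\gamma^L/2\le-1/4$. This proves (R4). ∎

## D Proof of Theorem 1

**Lemma 1.** *Let $m\ge1$, and let $q\ge25m$ be a prime power. For every $t\le m$ there is a $(25m,q^m,t)$-graph code with $\rho(i)=q^{-im+i(i-1)/2}$ for $i\le m$.*

*Proof.* Take the complete graph on $p=25m$ distinct elements of $\mathbb F_q$. For a vertex $v$, let $\nu_v=(1,v,\dots,v^{m-1})^\top$. Each symmetric matrix $M\in\mathbb F_q^{m\times m}$ defines a labeling $x_{uv}=\nu_u^\top M\nu_v$. Let $\Omega$ be the set of these labelings. The map $M\mapsto x$ is linear, so a uniform $M$ gives a uniform $x$.

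The view $X_v$ lists the values, at $p-1$ points, of the polynomial of degree less than $m$ with coefficient vector $M\nu_v$. Thus $X_v$ and $M\nu_v$ determine each other, and different values of $X_v$ differ on at least $w=p-m=24m$ edges.

For nonnegative $h$ with at most $m$ nonzero entries,
$$\|Gh\|_2\le\sqrt p\,\|h\|_1\le5m\|h\|_2\le\tfrac w4\|h\|_2.$$

Any $i\le m$ of the vectors $\nu_v$ are linearly independent. Make them the first columns of an invertible matrix $P$. Their views correspond bijectively to the first $i$ columns of $P^\top MP$, which is a uniform symmetric matrix. These columns have $im-i(i-1)/2$ free entries. This gives $\rho(i)$, and the case $i=1$ gives (C1). ∎

Set $m=\lceil A^2/\delta\rceil\ge A$. Let $q$ be the largest power of two with $25mq^m<d$, and put $k=q^m$. For large $d$, we have $q\ge25m$ and $k\ge d/(25m2^m)$.

Apply Proposition 4 with $j=A$ and $b=1$. Since $k<d$, condition (3) holds when $H\ge C\log d$ for a large enough $C(A,\delta)$. The scheme has dimension less than $d$ and error $\rho(A)\le k^{-A+\delta/2}$. Proposition 2 gives
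$$N\ge\frac13\Big(\frac{d}{25m2^m}\Big)^{A-\delta/2}\ge d^{A-\delta}$$
for all sufficiently large $d$. ∎

## E Proof of Theorem 2

We use the following result of Marcus et al. (2015), which they obtain by repeated 2-lifts of $K_{\Delta,\Delta}$. For every $\Delta\ge3$ and $i\ge0$, there is a $\Delta$-regular bipartite graph on $2^{i+1}\Delta$ vertices whose eigenvalues, apart from the trivial pair $\pm\Delta$, are at most $2\sqrt{\Delta-1}$ in absolute value.

**Lemma 2.** *Let $\Delta=2^{12}$. For all integers $t\ge2$ and $\kappa\ge1$, there is a $(p,k,t)$-graph code with $p\le2^{13}t$, $k=2^{12\Delta\kappa}$ and $\rho(i)=k^{-i/8}$.*

*Proof.* Take a graph as above on $n$ vertices, where $n$ is the power of two in $[2^{12}t,2^{13}t)$. The two trivial eigenvectors have entries $\pm1/\sqrt n$. Hence every $h$ with at most $t$ nonzero entries satisfies
$$\|Gh\|_2\le\big(\Delta\sqrt{2t/n}+2\sqrt\Delta\big)\|h\|_2\le\frac\Delta{16}\|h\|_2.\tag{6}$$

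Let $q=2^{12\kappa}\ge\Delta$. Fix a Reed–Solomon code over $\mathbb F_q$ of length $\Delta$ and dimension $3\Delta/4$. Its distance exceeds $w=\Delta/4$. Let $\mathcal C$ be the space of edge labelings whose views all belong to this code. Counting constraints gives
$$\dim\mathcal C\ge n\Delta/2-n\Delta/4=n\Delta/4.$$

Some sets of views may have little entropy, so we pass to a subcode. For a vertex set $S$, let $\mathrm{rk}(S)$ be the dimension of the projection of $\mathcal C$ onto the edges touching $S$. Let $Z$ be an inclusion-maximal set with $\mathrm{rk}(Z)\le|Z|\Delta/8$. The empty set satisfies this inequality, and the full vertex set does not. By maximality, every nonempty $S$ disjoint from $Z$ satisfies
$$\mathrm{rk}(Z\cup S)-\mathrm{rk}(Z)>|S|\Delta/8.\tag{7}$$

Let $\Omega$ consist of the codewords that vanish on all edges touching $Z$, and delete $Z$ from the graph. The projection of $\Omega$ onto the views in $S$ has dimension equal to the left side of (7). These views therefore take any prescribed values with probability at most $q^{-|S|\Delta/8}=k^{-|S|/8}$.

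Each view has at most $q^\Delta=k$ values, so (C1) holds. The deleted edges are identically zero, so (C2) still holds. The new adjacency matrix is a principal submatrix of the old one, so (6) gives (C3). ∎

Apply Proposition 4 to this code with $t=jb$. Its error is at most $2^tk^{-t/16}\le e^{-t\kappa}$. Consequently, there is an absolute constant $C_1\ge1$ such that the conditions
$$j\ge2,\qquad j2^{b-1}\le A,\qquad C_1j\le H,\qquad te^{C_1\kappa}\le d,\qquad C_1t\kappa\le H\log A\tag{8}$$
imply $pk<d$ and (3). By Proposition 2, they imply $N\ge e^{t\kappa}/3$.

It remains to choose the parameters. Write $\psi(u)=u\log(1+d/u)$. This function is increasing and satisfies
$$\psi(\lambda u)\ge\lambda\psi(u)\quad(0<\lambda\le1),\qquad(\log2)\min\{u,d\}\le\psi(u)\le d.\tag{9}$$
In particular, $\underline E\le\min\{d,H\log A\}$. Let $C_2=e^{2C_1}$. Since $N\ge1$, we may assume $\underline E\ge2C_2$.

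**Case 1: $H<2C_1$.** Here $\underline E\le\min\{d,2C_1\log A\}$, and the theorem follows from Proposition 3.

**Case 2: $H\ge2C_1$.** Set
$$j_0=\lfloor\min\{A,H/C_1\}\rfloor\ge2,\qquad b_0=\lfloor\log_2(2A/j_0)\rfloor\ge1.$$
If $A\le H/C_1$, then $j_0=A\ge\bar A$. Otherwise $j_0\ge H/(2C_1)$ and $b_0\ge\frac12\log(1+A/H)$. In both cases, $j_0b_0\ge\bar A/(4C_1)$.

Let $u=\min\{j_0b_0,\underline E/C_2\}\ge2$. If $u\le j_0$, take $j=\lfloor u\rfloor$ and $b=1$. Otherwise take $j=j_0$ and $b=\lfloor u/j_0\rfloor$. Then $u/2\le t\le u$, and the first three conditions of (8) hold.

Both $d/t$ and $H\log A/t$ are at least $C_2$. Hence
$$\kappa=\Big\lfloor\frac1{C_1}\min\Big\{\log\frac dt,\ \frac{H\log A}{t}\Big\}\Big\rfloor$$
is at least $1$ and satisfies the last two conditions.

If $u=\underline E/C_2$, then $t\kappa\ge\underline E/(2C_2)$. Otherwise $t\ge\bar A/(8C_1)$. In that case, $\log(d/t)\ge\frac12\log(1+d/t)$ and (9) give
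$$t\kappa\ge\frac{\min\{\psi(t)/2,\ H\log A\}}{2C_1}\ge\frac{\underline E}{32C_1^2}.$$
This proves the theorem. ∎

## F Proof of Theorem 3

**Part (a).** Truncation at step $T_0$ changes any return by at most $\gamma^{T_0}\le\epsilon/2$. The best truncated sequence is therefore $\epsilon$-optimal.

**Part (b).** Suppose that the algorithm stops with parameter $\theta$. Let $z_i$ and $r_i$ be the greedy pairs and the rewards of its last episode. The stopping rule says that $\langle\phi(z_i),\theta\rangle\le r_i+\gamma\langle\phi(z_{i+1}),\theta\rangle$ for $i<T$. By optimism,
$$V^*(s_0)\le\langle\phi(z_0),\theta\rangle\le\sum_{i<T}\gamma^ir_i+\gamma^TB.$$
The plan thus loses at most $\gamma^T(B+1)\le\epsilon$.

If episode $i$ does not stop, one of its transitions has all $A$ gaps positive at the chosen parameter $\theta_i$. Let $P_i$ be the product of these gaps. Then $P_i(\theta_i)>0$, while $P_l(\theta_i)=0$ for $l<i$. The polynomials $P_i$ are therefore linearly independent. They have degree at most $A$ and all vanish at $\theta^*$, so there are at most $\binom{d+A}A-1$ of them.

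**Part (c).** Suppose that the algorithm stops. Both $\theta$ and $\theta^*$ lie in $K$, so each action taken has $V^*(s)-Q^*(s,a)\le2\omega_0$. The plan loses at most $2\omega_0H+2\gamma^T\le\epsilon$.

Now consider a round that does not stop. Let $\Theta'$ and $K'\subseteq K$ be the sets at the start of the next round.

**Lemma 3.** *Suppose that a probed direction $v\in K-K$ has $\langle\phi(z),v\rangle\ge\omega/4$. Then $\theta-v\notin K'$ for every $\theta\in\Theta'$.*

*Proof.* Let $z_0=z,z_1,\dots,z_T$ be the pairs along the probe. We have $\|v\|_2\le4B$. If $\langle\phi(z_i)-\gamma\phi(z_{i+1}),v\rangle\le2\sigma$ for all $i<T$, then
$$\langle\phi(z),v\rangle\le2\sigma H+4B\gamma^T\le\omega_0/4,$$
which is a contradiction. So this inequality fails at some transition. Since the probe is $v$-greedy, all gaps of that transition satisfy $\ell_{a'}(y)-\ell_{a'}(y-v)>2\sigma$ for every $y$.

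Each $\theta\in\Theta'$ has $\ell_{a'}(\theta)=0$ for some $a'$, and hence $\ell_{a'}(\theta-v)<-2\sigma$. On the other hand, $\ell_{a'}$ is nonnegative on $\mathrm{conv}(\Theta')$ and is $2$-Lipschitz. It is therefore at least $-2\sigma$ on $K'$. ∎

**Choosing the directions.** For $o$ uniform in $K$, Fubini's theorem shows that the mean volume of $K\cap(2o-K)$ is $2^{-d}\mathrm{vol}(K)$ (Stein, 1956). So there are a point $o$ and a convex body $D=-D$ with
$$o+D\subseteq K,\qquad\mathrm{vol}(D)\ge2^{-d}\mathrm{vol}(K).$$

Let $y^-$ and $y^+$ minimize and maximize $\langle\phi(z),\cdot\rangle$ over $K$. Call $\langle\phi(z),y-y^-\rangle$ the *height* of $y$. Put $o'=(3y^-+o)/4$. Then $o'+D/4\subseteq K$, and every point of this set has height at most $\omega/4$.

Let $\mathcal Y\subset K$ be a maximal set whose pairwise differences lie outside $D/8$. Then $K\subseteq\mathcal Y+D/8$. The sets $y+D/16$, for $y\in\mathcal Y$, are disjoint and lie in a translate of $\frac{17}{16}K$. Comparing volumes gives $|\mathcal Y|\le34^d$. The algorithm probes
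$$\mathcal V=\{y-o':\ y\in\mathcal Y,\ \langle\phi(z),y-o'\rangle\ge\omega/4\}.$$

**Case 1: some $\theta\in\Theta'$ has height at least $\omega/2$.** Choose $y\in\mathcal Y$ with $\theta-y\in D/8$, and put $v=y-o'$. The point $y'=\theta-v$ lies in $o'+D/8$, so its height is at most $\omega/4$. Hence $v\in\mathcal V$, and Lemma 3 gives $y'\notin K'$.

The set $y'+D/8$ is contained in $K$. The convex set $K'$ cannot contain two points that are symmetric about $y'$, so it misses at least half of this set. Thus $\mathrm{vol}(K\setminus K')\ge\frac1216^{-d}\mathrm{vol}(K)$.

**Case 2: every $\theta\in\Theta'$ has height below $\omega/2$.** Every point of $K'$ then has height at most $\omega/2+\sigma<3\omega/4$. So $K'$ misses the set $(3y^++K)/4\subseteq K$, whose volume is $4^{-d}\mathrm{vol}(K)$.

In both cases, $\mathrm{vol}(K')\le(1-\frac1216^{-d})\mathrm{vol}(K)$. The set $K$ always contains a ball of radius $\sigma$ and lies in a ball of radius $B+\sigma$. Hence there are at most $1+2d\,16^d\log(1+B/\sigma)$ rounds. Each uses at most $1+34^d$ episodes. ∎

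## G Proof of Corollary 1

Part (a) follows from Theorem 1, with $\delta$ arbitrarily small, and Theorem 3(b).

For the upper bound in part (b), take $\epsilon=10^{-3}$ and $B=d$. Theorem 3(a) gives $\log N=O(H\log A)$. It remains to show $\log N=O(\psi(A)+\log H)$.

- If $A\le d$, use Theorem 3(b) and $\log\binom{d+A}A\le A+\psi(A)\le3\psi(A)$.
- If $A>d$, use Theorem 3(c) and $\psi(A)\ge d\log2$.

For the lower bound, by Theorem 2 it suffices to compare $\psi(\bar A)$ with $E$. We use (9) throughout.

**Case 1: $A\le H$.** Then $\bar A\ge A\log2$, so $\psi(\bar A)\ge(\log2)E$.

**Case 2: $A\ge H^{1+\xi}$.** Then $\bar A\ge\frac\xi2H\log A$. Hence $\psi(\bar A)\ge(\log2)\min\{d,\bar A\}\ge\frac{\xi\log2}{2}E$.

**Case 3: $H<A<H^{1+\xi}$.** Then $\psi(\bar A)\ge(\log2)\psi(H)$ and $E\le\min\{d,2H\log H\}$.

- If $d\le H$, then $\psi(H)\ge d\log2\ge(\log2)E$.
- If $d\ge H^{1+\xi}$, then $\psi(H)\ge\xi H\log H\ge\xi E/2$.
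- In the remaining range, $\psi(H)\ge H\log2\ge\frac{\log2}{2\log H}E$.

This proves the bound under the stated condition. Taking $\xi=1$ and including the last range gives the unconditional bound. ∎
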